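# Persistence Exponents and the Limits of Variable Bandwidth Selection for Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a factor $n^{o(1)}$, how small the risk of local linear regression can be made by choosing a location-dependent bandwidth from the data. We assume a random design in $d$ dimensions, a positive Lipschitz design density and variance, errors with an exponential moment, and a regression function of smoothness $s>2$. The loss is integrated over an interior region. The kernel is continuous, piecewise smooth, radially decreasing and compactly supported. For non-harmonic functions and bandwidths in a polynomial range, minimizing the conditional mean integrated square error gives the rate $n^{-4/(d+4)}$. A simple selector beats this by a power of $n$ once the bandwidth may change on a scale polynomially finer than $n^{-1/(d+4)}$. For uniform design and homoscedastic normal errors, the minimax risk over all bandwidth rules has exponent $\min\{2s/(2s+d),\,4(1+\theta)/(d+4)\}$, where $\theta$ is the persistence exponent of a Gaussian process attached to the kernel. With the Epanechnikov kernel, local linear regression attains the minimax rate for every $s>2$ on the line, while in the plane its limit is $n^{-5/6+o(1)}$.

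*Key words and phrases.* Variable bandwidth, local linear regression, integrated square error, persistence exponent, minimax rate.

*Abbreviated title:* Limits of bandwidth selection.

## 1 Introduction

Local linear regression estimates a function by fitting a weighted least squares plane around each point. Its bias and variance are well understood; see Fan (1993) and Ruppert and Wand (1994). Balancing them gives a mean square error of order $n^{-4/(d+4)}$ in $d$ dimensions, however smooth the function is. This rate is usually regarded as the limit of the method.

Most work on bandwidth selection accordingly aims at the bandwidth that minimizes the mean integrated square error (MISE). Hall et al. (1991) estimate it at the relative rate $n^{-1/2}$ in density estimation. For local linear regression, Ruppert, Sheather and Wand (1995) give a plug-in rule. Huang and Fan (1996) pursue the root-$n$ rate by inserting a pilot fit of degree five into the exact conditional bias and variance; the published version, Fan and Huang (1999), reports the rate $n^{-2/5}$ for that pilot. Fan and Gijbels (1995) and Schucany (1995) select bandwidths that vary with location.

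The purpose of all these methods is an accurate curve, and the MISE-optimal bandwidth does not bound what a selector can achieve. A selector sees the responses, so it can react to the realized noise. The proper bound is the minimum of the integrated square error (ISE). For one global bandwidth the two criteria agree to first order (Härdle, Hall and Marron (1988)), although Hall and Johnstone (1992) obtain a second-order gain by aiming at the ISE. Less is known for variable bandwidths. In density estimation they can improve the rate by cancelling bias (Abramson (1982), Sain and Scott (2002)), but a bandwidth that depends only on the point of estimation cannot cancel the bias of a nonnegative kernel where the function is strictly convex. Devroye and Lugosi (2000) show that no selector tracks the best variable bandwidth uniformly over densities in $L_1$. We know of no earlier determination of the rate of the ISE-optimal variable bandwidth, or of the best rate available to a selector.

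This paper finds both exponents, under Conditions (A) of Section 3 and for regression functions that are not harmonic. The mechanism is as follows. As $h$ decreases below $n^{-1/(d+4)}$, the standardized error at a point behaves like a stationary Gaussian process in $\log h$. If this process changes sign, some bandwidth gives no error at all. The risk of the best bandwidth is therefore governed by the probability of keeping one sign, and this probability decays as a power of $n$.

Suppose that the bandwidth lies in a polynomial range and is constant on cells of side $n^{-\nu}$. For $\nu<1/(d+4)$, which includes the global bandwidth of Huang and Fan, no rule improves on the MISE-optimal bandwidth to first order. For $\nu>1/(d+4)$ the improvement is polynomial, and we compute its exponent. With normal errors we also find the smoothness threshold above which the ISE-optimal bandwidth can be matched from the data and below which it cannot. For uniform design and homoscedastic normal errors we remove all restrictions on the bandwidth.

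Section 2 defines the estimator and the two benchmarks. Section 3 expands the error jointly in bandwidth and location and derives the rate of the best bandwidth. Section 4 gives a selector and the minimax results. Section 5 works out examples, and the proofs are in the Appendix.

## 2 Local linear fitting

The observations $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, where
$$Y=m(X)+\sigma(X)\varepsilon,\qquad E\varepsilon=0,\quad E\varepsilon^2=1. \tag{2.1}$$
The covariate $X$ has density $f$ on $[-2,2]^d$ and is independent of $\varepsilon$. The estimate $\hat m_h(x)$ is the intercept in
$$\min_{a_0,a_1}\sum_{i=1}^n\{Y_i-a_0-a_1^T(X_i-x)\}^2K\Big(\frac{X_i-x}{h}\Big). \tag{2.2}$$
Put $u_i=(X_i-x)/h$, $U(u)=(1,u^T)^T$ and $e_0=(1,0,\ldots,0)^T$. Then $\hat m_h(x)=\sum_iW_iY_i$, where
$$W_i=\frac{e_0^TS_h(x)^{-1}U(u_i)K(u_i)}{nh^d},\qquad S_h(x)=\frac1{nh^d}\sum_iK(u_i)U(u_i)U(u_i)^T. \tag{2.3}$$
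The weights reproduce affine functions. To keep expectations finite, we set $\hat m_h(x)=0$ when the smallest eigenvalue of $S_h(x)$ is below $1/n$.

Let $D=[-1,1]^d$, and let $w$ be a weight bounded between positive constants on $D$. Write $\|g\|_w^2=\int_Dg^2w$. For a bandwidth function $h(\cdot)$ define
$$\mathrm{ISE}(h)=\int_D\{\hat m_{h(x)}(x)-m(x)\}^2w(x)\,dx,\qquad M(h)=E\{\mathrm{ISE}(h)\mid X_1,\ldots,X_n\}.$$

As in Huang and Fan (1996), bandwidths lie in a range $[h_-,h_+]=[n^{-t_2},n^{-t_1}]$. For $0\le\nu<\infty$, divide $D$ into equal cubes, called cells, of side $\delta=n^{-\nu+o(1)}$. Let $\mathcal H_\nu$ consist of the functions $D\to[h_-,h_+]$ that are constant on each cell. A single cell gives a global bandwidth. Let $\mathcal H_\infty$ consist of all measurable functions $D\to[h_-,h_+]$. The two benchmarks are
$$M^*=\inf_{h\in\mathcal H_\nu}M(h),\qquad I^*=\inf_{h\in\mathcal H_\nu}\mathrm{ISE}(h).$$
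A selector is a data-dependent element $\hat h$ of $\mathcal H_\nu$. Its risk is $E\,\mathrm{ISE}(\hat h)$, which is at least $EI^*$.

## 3 Asymptotic expansion

Let $\Sigma(s,L)$ be the class of functions on $[-2,2]^d$ whose derivatives up to order $\lfloor s\rfloor$ are continuous and bounded by $L$. For noninteger $s$, those of order $\lfloor s\rfloor$ are also Hölder with exponent $s-\lfloor s\rfloor$ and constant $L$. Put $t_*=1/(d+4)$ and $h_*=n^{-t_*}$, so that $h_*^4=1/(nh_*^d)$.

**Conditions (A):**

(A1) $m\in\Sigma=\Sigma(s,L)$ for some $s>2$.

(A2) $f$ and $\sigma$ are Lipschitz and strictly positive on $[-2,2]^d$.

(A3) $0<t_1<t_*<t_2<1/d$.

(A4) $K(u)=k(|u|)$ is a probability density. The function $k$ is nonincreasing, twice continuously differentiable on $[0,1]$, positive on $[0,1)$ and zero on $[1,\infty)$.

(A5) $E\exp(c|\varepsilon|)<\infty$ for some $c>0$.

Condition (A4) covers the Epanechnikov, triangular, biweight and tricube kernels. Write $\mu_2=\int u_1^2K(u)du$, and let $\Delta m$ be the Laplacian of $m$. Lower bounds need a nonzero leading bias, so we also use
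$$\Sigma_0=\{m\in\Sigma:\ \max_D|\Delta m|\ge c_0\}.$$
The constant $c_0>0$ is small enough that $\Sigma_0\supset m_0+\Sigma(s,L')$ for some $L'>0$, where $m_0(x)=a(1+|x|^2)$ for some $a>0$.

An event holds *with overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the parameters concerned.

Fix $x\in D$. For $|v|\le1$ define the standardized error and the standardized size of the bias by
$$\xi_h(v)=\frac{\{nh^df(x)\}^{1/2}}{\sigma(x)}\{\hat m_h(x+hv)-m(x+hv)\},\qquad \beta_h=(nh^{d+4})^{1/2}.$$
For a Gaussian white noise $B$ on $\mathbb R^d$, let
$$G_h=h^{-d/2}\int K(y/h)\,dB(y),\qquad H_h=-h^{-d/2}\int\nabla K(y/h)\,dB(y).$$

**Theorem 1** *Under Conditions (A) there is $\kappa>0$ with the following property. For each $x\in D$ one can construct $B$, independent of the design, so that for every fixed $A$, with overwhelming probability,*
$$\xi_h(0)=G_h+\beta_h\Big\{\frac{\mu_2f(x)^{1/2}}{2\sigma(x)}\Delta m(x)+O(n^{-\kappa})\Big\}+O(n^{-\kappa}), \tag{3.1}$$
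$$\xi_h(v)=\xi_h(0)+v^TH_h+O\{|v|(n^{-\kappa}+\beta_h+|v|^{1/2}\log n)+n^{-A}\} \tag{3.2}$$
*for all $h\in[h_-,h_+]$ and $|v|\le1$. The bounds are uniform in $x\in D$ and $m\in\Sigma$.*

The exceptional probability must be this small because the risk will be determined by events of polynomially small probability.

Write $h=h_*e^{-t/d}$ and $G(t)=G_h$. The process $G$ is stationary, with covariance
$$R(t)=e^{-|t|/2}\int K(u)K(e^{-|t|/d}u)\,du,\qquad 0\le R(t)\le K(0)e^{-|t|/2}. \tag{3.3}$$
Armstrong and Kolesár (2018) use the maximum of such a process to correct for a search over bandwidths. We need instead its *persistence exponent*
$$\theta=\theta(K)=-\lim_{T\to\infty}T^{-1}\log P\{G(t)>0\text{ for }0\le t\le T\}. \tag{3.4}$$
Aurzada and Simon (2015) survey such exponents. Dembo and Mukherjee (2015) study the closely related problem of white noise smoothed by the heat kernel.

**Theorem 2** *Under (A4) the limit (3.4) exists and $0<\theta\le1/2$. If $K(u)\propto(1-|u|^d)_+$, then $\theta=1/4$. For the Epanechnikov kernel $K(u)\propto(1-|u|^2)_+$, we have $\theta\ge1/4$ when $d=1$ and $\theta=1/4$ when $d=2$.*

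The value $1/4$ comes from the theorem of Sinai (1992) on integrated Brownian motion. Now define
$$\lambda=\frac4{d+4}+d\,\theta\,\min\Big\{t_2-t_*,\ \frac2{d+2}(\nu-t_*)_+\Big\}. \tag{3.5}$$

**Theorem 3** *Under Conditions (A), the following hold uniformly over $m\in\Sigma_0$, for each $\nu\in[0,\infty]$.*

*(i) $EM^*\asymp n^{-4/(d+4)}$. If $\nu<t_*$, then $EI^*/EM^*\to1$.*

*(ii) $EI^*=n^{-\lambda+o(1)}$.*

*The upper bound in (ii) holds uniformly over all of $\Sigma$.*

Thus the two benchmarks separate when the cells become polynomially smaller than $h_*$. The lower end of the bandwidth range, which has no effect on the order of $M^*$, can then determine the rate.

The second term in the minimum has a simple explanation. A bandwidth $h$ that removes the error at the center of a cell leaves a square error of order $\delta^2/(nh^{d+2})$ elsewhere in the cell. This improves on $h_*^4$ only if $h^{d+2}>h_*^d\delta^2$.

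## 4 A bandwidth selector

Huang and Fan (1996) use a higher-order pilot to estimate the expected error of the local linear fit. We use it to estimate the realized error, in the spirit of Hall and Johnstone (1992).

**STEP 1:** Compute a pilot estimate $\tilde m$. The default is the local polynomial fit of degree $\lfloor s\rfloor$ with bandwidth $n^{-1/(2s+d)}$, with the convention of Section 2 for small eigenvalues.

**STEP 2:** On each cell $Q$, let $\hat h$ be the largest minimizer over $[h_-,h_+]$ of
$$\int_Q\{\hat m_h(x)-\tilde m(x)\}^2w(x)\,dx.$$
If $\nu=\infty$, minimize $|\hat m_h(x)-\tilde m(x)|$ at each $x$ instead. If some $S_h(x)$, with $x\in D$ and $h\in[h_-,h_+]$, has an eigenvalue below $1/n$, simply take $\hat h=h_*$.

**STEP 3:** Report the local linear estimate $\hat m_{\hat h(x)}(x)$.

Let $\rho=2s/(2s+d)$ be the minimax exponent for $\Sigma$.

**Theorem 4** *Assume Conditions (A), and let $\nu\in[0,\infty]$.*

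*(i) For any pilot, with $\tilde R=E\|\tilde m-m\|_w^2$, and for every $A$,*
$$\{E\,\mathrm{ISE}(\hat h)\}^{1/2}\le(EI^*)^{1/2}+2\tilde R^{1/2}+O(n^{-A}).$$
*If $\nu=\infty$, then also $E\,\mathrm{ISE}(\hat h)\le EI^*+\tilde R+O(n^{-A})$.*

*(ii) Use the default pilot. If $\rho<\lambda$, then $E\,\mathrm{ISE}(\hat h)=O(n^{-\rho})$ uniformly over $\Sigma$. If $\rho>\lambda$, then $E\,\mathrm{ISE}(\hat h)/EI^*\to1$ uniformly over $\Sigma_0$.*

*(iii) If the errors are normal, then, with the infimum taken over all selectors,*
$$\inf_{\check h}\sup_{m\in\Sigma}E\,\mathrm{ISE}(\check h)=n^{-\min(\rho,\lambda)+o(1)}.$$
*If in addition $\rho<\lambda$, every selector satisfies $\sup_{\Sigma_0}E\,\mathrm{ISE}(\check h)/EI^*\ge n^{\lambda-\rho-o(1)}$.*

When $\nu>t_*$, both $\rho$ and $\lambda$ exceed $4/(d+4)$. On $\Sigma_0$ the selector then beats the MISE-optimal bandwidth function by a power of $n$, although that function is computed with knowledge of $m$. For normal errors the theorem also locates the difficulty found by Devroye and Lugosi (2000). In the present model, the best variable bandwidth can be matched when $\rho>\lambda$ and cannot be matched when $\rho<\lambda$.

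One might hope to do better with bandwidths outside (A3), from near-interpolation to the global linear fit. Call a rule *unrestricted* if at each $x$ it reports either zero or the exact intercept in (2.2), for any data-dependent $h\in(0,\infty]$ at which the solution is unique. Put
$$\lambda_\infty=\frac{4(1+\theta)}{d+4}.$$

**Theorem 5** *Assume (A1) and (A4). Let the design be uniform, let $\sigma\equiv1$, and let the errors be normal. At $m=m_0$, every unrestricted rule has risk at least $n^{-\lambda_\infty-o(1)}$, even if it uses knowledge of $m$. The minimax risk of unrestricted rules over $\Sigma$ is*
$$n^{-\min(\rho,\lambda_\infty)+o(1)}.$$

## 5 Examples and discussion

**Example 1** Take $d=1$ and $s=5$, the smoothness used by Huang and Fan (1996), and use the Epanechnikov kernel. Under Conditions (A), the MISE-optimal bandwidth, global or local, has risk of order $n^{-4/5}$ on $\Sigma_0$. If $t_2>7/11$ and $\nu>47/55$, Theorem 2 gives $\lambda>10/11$. The selector, with a pilot of degree five, then has risk $O(n^{-10/11})$. A partition into about $n/\log n$ intervals has $\nu=1$ and is fine enough.

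**Example 2** The table applies Theorems 2, 4 and 5 in the setting of Theorem 5. The last column lists the $s$ for which $\rho<\lambda_\infty$. For these, a suitable $t_2$ and $\nu=\infty$ give the minimax rate $n^{-\rho}$.

| $d$ | kernel | $\theta$ | $4/(d+4)$ | $\lambda_\infty$ | smoothness |
|---|---|---|---|---|---|
| 1 | triangular | $1/4$ | $4/5$ | $1$ | all $s>2$ |
| 1 | Epanechnikov | in $[1/4,1/2]$ | $4/5$ | at least $1$ | all $s>2$ |
| 2 | Epanechnikov | $1/4$ | $2/3$ | $5/6$ | $2<s<5$ |
| 3 | $(1-\lvert u\rvert^3)_+$ | $1/4$ | $4/7$ | $5/7$ | $2<s<15/4$ |

For $d\ge3$, every kernel in (A4) has $\lambda_\infty\le6/(d+4)<1$. Sufficiently high smoothness then cannot be exploited by any choice of bandwidth.

These results describe what bandwidth choice can accomplish. We do not claim that the selector improves on its pilot. Loader (1999) observed that plug-in estimates are asymptotically beaten by their own pilots. Theorem 4 shows that this loss of rate comes from the MISE target when $\rho<\lambda$, and is inherent in the class of fits when $\rho>\lambda$.

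The results are asymptotic, and we report no simulations. The factors $n^{o(1)}$ are not identified, nor is the exact value of $\theta$ for the Epanechnikov kernel on the line. Boundary regions and discontinuous kernels are not covered.

## 6 Appendix

The positive constants $c$ and $C$ may change from line to line, and $\kappa$ may be decreased finitely many times. For $h\in[h_-,h_+]$ we always have $|\hat m_h|\le Cn^2\max_i|Y_i|$. Hence the complement of an event of overwhelming probability contributes $O(n^{-A})$ to every risk, and we discard such complements.

We use two standard facts. First, Bernstein's inequality and a grid of polynomial size give, with overwhelming probability,
$$S_h(y)=f(y)\,\mathrm{diag}(1,\mu_2,\ldots,\mu_2)+O(n^{-\kappa}),\qquad \#\{i:|X_i-y|\le2h\}\le Cnh^d \tag{6.1}$$
for all $y\in[-3/2,3/2]^d$ and $h\in[h_-,h_+]$. On this event $|W_i|\le C/(nh^d)$, and $\hat m_h(y)$ is continuous in $(h,y)$. With overwhelming probability its Lipschitz constant is at most a fixed power of $n$.

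Second, if $|\log(h/h')|\le\eta\le1$, then (A4) gives $E(G_h-G_{h'})^2\le C\eta^2$ and $E|H_h-H_{h'}|^2\le C\eta$. Let $\eta$ be a fixed negative power of $n$. By the inequalities of Dudley and Borell (see Adler and Taylor (2007)), with overwhelming probability
$$|G_h|+|H_h|\le\log n,\qquad |G_h-G_{h'}|\le\eta\log n,\qquad |H_h-H_{h'}|\le\eta^{1/2}\log n \tag{6.2}$$
for all such $h,h'\in[h_-,h_+]$.

**Proof of Theorem 1:** Let $\Psi$ be the class of functions $\psi$ supported in $\{|u|\le2\}$ with
$$|\psi|\le C,\qquad \|\psi(\cdot+z)-\psi\|_2^2\le C|z|\quad\text{for all }z.$$
The components of $\nabla K$ belong to $\Psi$. Indeed, outside a shell of volume $O(|z|)$ around the unit sphere, their increments are at most $C\min(1,|z|/|u|)$.

Put $K_v(u)=K(u-v)U(u-v)$. The components of $K_v$ are in $\Psi$. So are those of $(K_v-K_0)/|v|$, which are averages of translates of directional derivatives. Define
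$$T_h(\psi)=\{nh^df(x)\}^{-1/2}\sum_i\psi(u_i)\frac{\sigma(X_i)}{\sigma(x)}\varepsilon_i,\qquad \Gamma_h(\psi)=h^{-d/2}\int\psi(y/h)\,dB(y).$$
We first construct a single $B$ such that, for each $\psi\in\Psi$ and $h\in[h_-,h_+]$, with overwhelming probability
$$T_h(\psi)=\Gamma_h(\psi)+O(n^{-\kappa}). \tag{6.3}$$

Choose $t_3\in(t_2,1/d)$. Cover the ball of radius $1/2$ about $x$ by disjoint cubes $P_j$ of side $\ell=n^{-t_3}$, and let $N_j$ be the number of design points in $P_j$. Given the design, apply the theorem of Komlós, Major and Tusnády (1976) independently in each cube. Under (A5) it provides independent standard normal variables $Z_j$ such that
$$r_j=\sum_{X_i\in P_j}\varepsilon_i-N_j^{1/2}Z_j$$
satisfies $P(|r_j|>C\log n+z\mid X_1,\ldots,X_n)\le Ce^{-cz}$. The conditional law of $(Z_j)$ does not involve the design. We may therefore extend it to a white noise $B$, independent of the design, with $B(P_j-x)=\ell^{d/2}Z_j$.

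Let $\bar\psi$ be the step function obtained by averaging $\psi\{(\cdot-x)/h\}$ over each $P_j$. The squared $L_2$ distance between these two functions is at most $Ch^d\ell/h$. Replace the coefficients in $T_h$ and the integrand in $\Gamma_h$ by the corresponding values of $\bar\psi$. The changes are centered and have variance $O(\ell/h+h^2)$. By Bernstein's inequality and the normal tail bound, both are $O(n^{-\kappa})$ with overwhelming probability.

The step function involves $O\{(h/\ell)^d\}$ cubes. Given the design, the $r_j$ are independent and centered, with subexponential norm $O(\log n)$. Their total contribution to $T_h$ is therefore $O\{(n\ell^d)^{-1/2}\log^3n\}$ with overwhelming probability. On the same cubes, again with overwhelming probability, $N_j=n\ell^df(x)\{1+O(n^{-\kappa})\}$. Replacing $N_j$ by $n\ell^df(x)$ then causes a conditionally normal error of variance $O(n^{-2\kappa})$. This proves (6.3).

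Since affine functions are reproduced, we may subtract from $m$ its tangent plane at $x$. Then $m=O(h^2)$ and $\nabla m=O(h)$ within distance $2h$ of $x$. By (2.3),
$$\xi_h(v)=f(x)e_0^TS_h(x+hv)^{-1}T_h(K_v)+b_h(v), \tag{6.4}$$
where $b_h(v)$ is the standardized conditional bias. Taylor's theorem, (A1) and (6.1) show that $b_h(0)$ equals the second term of (3.1). The Lipschitz property of $K$ and (6.1) give $|b_h(v)-b_h(0)|\le C\beta_h|v|$.

By (6.1), $f(x)e_0^TS_h(x+hv)^{-1}=e_0^T+O(n^{-\kappa})$. Also, $\{S_h(x+hv)-S_h(x)\}/|v|$ is a local average of bounded terms, and its mean is $O(h)$ by (A2). It is thus $O(n^{-\kappa})$ with overwhelming probability. Inserting these facts and (6.3) in (6.4) gives (3.1) and
$$\xi_h(v)-\xi_h(0)=\Gamma_h\{K(\cdot-v)-K\}+O\{|v|(n^{-\kappa}+\beta_h)\}.$$
Since $\|K(\cdot-v)-K+v^T\nabla K\|_2\le C|v|^{3/2}$, we obtain (3.2) for each fixed $(h,v)$. A union bound extends both expansions to a sufficiently fine polynomial grid. The Lipschitz bound after (6.1), together with (6.2), extends them to all $(h,v)$. $\Box$

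**Proof of Theorem 2:** Write $\pi_b(T)=P\{G(t)>b\text{ for }0\le t\le T\}$. The law of $G$ does not depend on $h_*$, so here we take $h=e^{-t/d}$. We need continuity of the exponent in the level. Results of this kind are known (see Dembo and Mukherjee (2015)); the present case has a short proof.

**Lemma 1** *The limit (3.4) exists and is finite. If $T\to\infty$ and $b\to0$, then $\pi_b(T)=\exp\{-\theta T+o(T)\}$.*

**Proof:** Since $R\ge0$, the inequality of Slepian (1962) gives $\pi_0(T+T')\ge\pi_0(T)\pi_0(T')$. Path continuity gives $\pi_0(T)>0$ for small $T$. The first assertion follows by subadditivity.

Let $\phi(y)=|y|^{-d/2}1\{e^{-T/d}/4\le|y|\le1\}$, so that $\|\phi\|_2^2\le C(T+1)$. Adding $\alpha\phi(y)dy$ to $dB(y)$, with $\alpha>0$, raises $G$ throughout $[0,T]$ by at least
$$\alpha\int_{1/4\le|u|\le1}K(u)|u|^{-d/2}du=c\alpha.$$
For $b>0$ take $\alpha=2b/c$. The Cameron–Martin formula and Hölder's inequality give, for every $p>1$,
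$$\pi_{-b}(T)\le\pi_b(T)^{1/p}\exp\{Cb^2(T+1)/(p-1)\}.$$
Combine this with $\pi_b\le\pi_0\le\pi_{-b}$, pass to the limit, and let $p\downarrow1$. $\Box$

*Positivity.* By (3.3), choose $t_0$ with $2\sum_{j\ge1}R(jt_0)\le R(0)/3$. The correlation matrix of $G(t_0),\ldots,G(Nt_0)$ then has eigenvalues in $[2/3,4/3]$. The density of the standardized vector is at most $2^{N/2}$ times that of $N(0,\frac43I)$. So all coordinates are positive with probability at most $2^{-N/2}$, and $\theta>0$.

*Comparison of kernels.* Suppose that $K_2(u)=\int_{[0,\infty)}K_1(e^{z/d}u)\,\mu(dz)$ for a finite positive measure $\mu$. Here $K_2$ satisfies (A4), and $K_1$ satisfies (A4) or is uniform on the unit ball. The corresponding processes obey
$$G_2(t)=\int e^{-z/2}G_1(t+z)\,\mu(dz).$$
Outside an event of probability $Ce^{-cT^2}$, we have $|G_1(t)|\le T+t$ for all $t\ge0$. If in addition $G_1>0$ on $[0,T+T^{1/2}]$, then on $[0,T]$
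$$G_2\ge-C\sup_{z\ge T^{1/2}}e^{-z/2}(2T+z)=-o(1).$$
Lemma 1 now gives $\theta(K_2)\le\theta(K_1)$.

Let $V(q)$ be $B\{y:|y|^d\le q\}$, normalized to be a standard Brownian motion. For the uniform kernel, $G(t)$ is a positive multiple of $V(e^{-t})$. The arcsine law gives $\pi_0(T)\asymp e^{-T/2}$. Every kernel in (A4) is a mixture of uniform kernels, so $\theta\le1/2$.

*The value $1/4$.* For $K\propto(1-|u|^d)_+$, integration by parts gives $G(t)=cq^{-3/2}J(q)$, where $q=e^{-t}$ and $J(q)=\int_0^qV$. The theorem of Sinai (1992), refined by Isozaki and Watanabe (1994), states that
$$P\{J(q)\ge-1\text{ for }0\le q\le e^T\}\asymp e^{-T/4}.$$
By Slepian's inequality, applied to $[0,1]$ and $[1,e^T]$, this probability is at least $c\pi_0(T)$. Hence $\theta\ge1/4$. Restricting to $\log q\in[T^{1/2},T]$ shows that it is at most $\pi_{-b}(T-T^{1/2})$ with $b\to0$. Lemma 1 gives $\theta\le1/4$.

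When $d=2$ this is the Epanechnikov kernel. When $d=1$, the identity
$$(1-|u|)_+=\tfrac12(1-u^2)_++\tfrac12\int_0^1(1-u^2/b^2)_+\,db$$
and the comparison show that the Epanechnikov kernel has $\theta\ge1/4$. $\Box$

**Proof of Theorem 3:** For $m\in\Sigma_0$ there is a cube $D'\subset D$, of side at least $c$, on which $|\Delta m|\ge c_0/2$. We assume $\Delta m>0$ there; the other case is symmetric.

*Part (i).* On (6.1), the conditional variance of $\hat m_h(x)$ is of exact order $1/(nh^d)$. The conditional bias is $O(h^2)$ on $D$ and at least $ch^2$ on $D'$. Hence $M^*\asymp h_*^4$. The upper bound holds on all of $\Sigma$, and always $EI^*\le EM^*$.

Let $\nu<t_*$. Given the design, the contribution of a cell $Q$ to the ISE at a fixed $h$ has the form $\|b+\Lambda\boldsymbol\varepsilon\|^2$. Here $\Lambda$ maps $\mathbb R^n$ into $L_2(Q,w)$. Its conditional mean is $M_Q=\|b\|^2+\|\Lambda\|_{HS}^2$. Since $\sum_i|W_i|\le C$ and $\int_D|W_i|dx\le C/n$, we have $\|\Lambda\|_{op}^2\le C/n$.

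The inequalities of Whittle (1960) bound the $L_p$ norm of a centered linear or quadratic form in $\boldsymbol\varepsilon$ by $C_p$ times the Euclidean norm of its coefficients. So the contribution of $Q$ differs from $M_Q$ by at most $C_p(M_Q/n)^{1/2}$ in conditional $L_p$, for every $p$. Take a union bound over cells and a grid of bandwidths, and sum over cells by Cauchy–Schwarz. For each $\gamma>0$, with overwhelming probability,
$$\mathrm{ISE}(h)\ge M(h)-n^\gamma\{M(h)/(n\delta^d)\}^{1/2}\qquad\text{for all }h\in\mathcal H_\nu.$$
Now $M(h)\ge c/(nh_*^d)$, and $\delta/h_*$ grows polynomially. For small $\gamma$ the right side is therefore $\{1-o(1)\}M(h)$, which proves (i).

*Notation for part (ii).* For $\nu>t_*$ put
$$h_c=\max\{h_-,(h_*^d\delta^2)^{1/(d+2)}\},\qquad T=d\log(h_*/h_c),$$
with $\delta=0$ if $\nu=\infty$. Then
$$h_*^4e^{-\theta T}=n^{-\lambda+o(1)}, \tag{6.5}$$
and both $\delta/h_c$ and $h_c/h_*$ are polynomially small. Fix a small $\gamma>0$ and put $\eta=n^{-\gamma}$. Recall that $h=h_*e^{-t/d}$. We have $\beta_h\le\eta^{1/2}$ for $t\ge\gamma\log n$, and $\beta_h\ge\eta^{-1/2}$ for $t\le-\gamma\log n$.

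*Upper bound.* For $\nu\le t_*$, use $EI^*\le EM^*$. The case $\nu=\infty$ follows from that of a large finite $\nu$. So let $t_*<\nu<\infty$, and let $x$ be the center of a cell $Q$. Let $\tau$ be the first $t\in[0,T]$ at which $\xi_h(0)=0$, with $\tau=T$ if there is none.

If there is a zero, use the corresponding bandwidth $h$. By (3.2) and (6.2), the square error throughout $Q$ is at most
$$C\log^2n\,\frac{\delta^2}{nh^{d+2}}\le Ch_*^4\log^2n\,(h_c/h)^{d+2}\le Ch_*^4\log^2n\;e^{\tau-T}.$$
If there is no zero, use $h_*$. The last bound then holds by (3.1), (3.2) and (6.2).

Let $2\gamma\log n\le t\le T$. If $\tau\ge t$, continuity forces $\xi_h(0)$ to keep one sign on $[0,t)$. By (3.1), either $G$ or $-G$ then exceeds $-C(\eta^{1/2}+n^{-\kappa})$ on $[\gamma\log n,t]$. Lemma 1 and $\theta\le1/2$ give, for large $n$ and uniformly in $t$,
$$P(\tau\ge t)\le n^\gamma e^{-\theta t}.$$
For $t<2\gamma\log n$ this inequality is trivial. Therefore
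$$Ee^{\tau-T}\le e^{-T}+\int_0^Te^{t-T}P(\tau\ge t)\,dt\le Cn^\gamma e^{-\theta T}.$$
Sum over cells, use (6.5), and let $\gamma\downarrow0$. This argument holds uniformly over $\Sigma$.

*Lower bound at a point.* Let $\nu>t_*$ and $x\in D'$, and take $2\gamma<\kappa$. Consider
$$\mathcal E=\{G(t)>2\eta\text{ for }-\gamma\log n\le t\le T\}.$$
By Lemma 1 and $\theta\le1/2$, for large $n$,
$$P(\mathcal E)\ge\eta e^{-\theta T}. \tag{6.6}$$
In particular, events of overwhelming probability keep that property conditionally on $\mathcal E$. Outside a negligible part of $\mathcal E$, (3.1) gives
$$\xi_h(0)\ge\eta+c\beta_h\qquad\text{for all }h\in[h_c,h_+]. \tag{6.7}$$
For $t<-\gamma\log n$ this holds because $\beta_h\ge\eta^{-1/2}$ dominates $|G_h|\le\log n$.

For all these bandwidths, the square error at $x$ is at least
$$c\{\eta^2/(nh^d)+h^4\}\ge c\eta^2h_*^4.$$
If $h_c=h_-$, integration over $D'$ gives $EI^*\ge c\eta^3h_*^4e^{-\theta T}$, as required. This includes $\nu=\infty$.

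*Lower bound on a cell.* Suppose now that $h_c^{d+2}=h_*^d\delta^2$. Let $x$ be the center of a cell $Q\subset D'$. We must also rule out bandwidths below $h_c$. The next lemma shows that the error and its slope are unlikely to be small together, even given the rare event $\mathcal E$.

**Lemma 2** *Conditionally on $\mathcal E$, with probability tending to one, $\max(|G_h|,|H_h|)>2\eta$ for all $h\in[h_-,h_+]$.*

**Proof:** The processes $G$ and $H$ are independent, since $K$ is even and $\nabla K$ is odd. Fix $h$. The regression coefficients of the process $G$ on $G_h$ are nonnegative by (3.3). Hence $P(\mathcal E\mid G_h=z)$ is nondecreasing in $z$. For $z\le1$ it is at most
$$P(\mathcal E)/P(G_h\ge1)=CP(\mathcal E).$$
The laws of $G_h$ and $H_h$ are nondegenerate normal laws that do not depend on $h$. It follows that
$$P\big(|G_h|\le2\eta\log n,\ |H_h|\le2\eta^{1/2}\log n\ \big|\ \mathcal E\big)\le C\eta^{3/2}\log^2n.$$
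Sum over a grid of spacing $\eta$ in $\log h$. It has $O(\eta^{-1}\log n)$ points, so the sum tends to zero. By (6.2), a bandwidth violating the lemma would produce one of these events at a neighboring grid point. $\Box$

Work on the part of $\mathcal E$ where Lemma 2, Theorem 1 and (6.2) all hold. For each $h$ put $r=\eta^3\min(1,\delta/h)$. The ball $\{x+hv:|v|\le r\}$ lies in $Q$ and occupies a fraction $c\eta^{3d}\min(1,h/\delta)^d$ of it.

If $h\ge h_c$, then (3.2) and (6.7) give, on this ball,
$$|\xi_h(v)-\xi_h(0)|\le C\eta^3(\log n+\beta_h)\le\xi_h(0)/2.$$
The average square error over $Q$ is therefore at least $c\eta^{3d+2}h_*^4$.

If $h<h_c$, then $\beta_h\le\eta^2$, provided $\gamma$ is small. By (3.1) and Lemma 2, either $|\xi_h(0)|\ge\eta$ or $|H_h|\ge\eta$. By (3.2), with $A$ large,
$$\xi_h(v)=\xi_h(0)+v^TH_h+o(r\eta)\qquad\text{for }|v|\le r.$$
The mean square of the affine part over the ball is $\xi_h(0)^2+r^2|H_h|^2/(d+2)\ge cr^2\eta^2$. So the average square error over $Q$ is at least
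$$c\eta^{3d}\min(1,h/\delta)^d\,\frac{r^2\eta^2}{nh^d}=\frac{c\eta^{3d+8}\delta^2}{n\max(h,\delta)^{d+2}}\ge c\eta^{3d+8}h_*^4.$$
The last step uses $\max(h,\delta)\le h_c$.

Summing over the cells in $D'$ and using (6.6), we obtain $EI^*\ge c\eta^{3d+9}h_*^4e^{-\theta T}$. Letting $\gamma\downarrow0$ proves the lower bound for $\nu>t_*$.

Finally, if $\nu\le t_*$, subdivide the cells into cells of side $n^{-\nu'+o(1)}$ with $\nu'>t_*$. This can only decrease $I^*$. Now let $\nu'\downarrow t_*$. $\Box$

**Proof of Theorem 4:** On (6.1), $\hat m_{\hat h}$ is a closest point to $\tilde m$ among the fits indexed by $\mathcal H_\nu$. For every $h\in\mathcal H_\nu$,
$$\|\hat m_{\hat h}-m\|_w\le\|\hat m_h-\tilde m\|_w+\|\tilde m-m\|_w\le\|\hat m_h-m\|_w+2\|\tilde m-m\|_w.$$
Minkowski's inequality gives the first claim in (i).

If $\nu=\infty$, the values $\{\hat m_h(x):h_-\le h\le h_+\}$ form a closed interval, and the estimate is the projection of $\tilde m(x)$ on it. This projection is either the point of the interval nearest to $m(x)$, or lies between $m(x)$ and $\tilde m(x)$. Its square error is thus at most
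$$\min_h\{\hat m_h(x)-m(x)\}^2+\{\tilde m(x)-m(x)\}^2.$$
This proves the second claim.

For the default pilot, the analogue of (6.1) holds with overwhelming probability. On that event its squared conditional bias and its conditional variance are both $O(n^{-\rho})$. Hence $\tilde R=O(n^{-\rho})$ uniformly over $\Sigma$. Part (ii) and the upper bound in (iii) follow from (i) and Theorem 3.

For normal errors, every estimator has maximal risk at least $cn^{-\rho}$ over $m_0+\Sigma(s,L')\subset\Sigma_0$ (Stone (1982)). Every selector also has risk at least $EI^*$. Together with Theorem 3, these two facts prove the rest of (iii). $\Box$

**Proof of Theorem 5:** For the upper bound, apply Theorem 4 with $\nu=\infty$ and let $t_2\uparrow1/d$. Then $\lambda\to\lambda_\infty$. In view of Stone's bound, it remains to prove the lower bound at $m_0$.

Fix a small $\zeta>0$, put $t_2=(1-\zeta)/d$, and take any $t_1\in(0,t_*)$. Use $\eta$, $T$ and $\mathcal E$ from the proof of Theorem 3 with $\nu=\infty$, requiring also $\gamma<\zeta/4$. Let $x$ lie in a small fixed ball about the origin. Reporting zero gives an error of at least $a$, so only the fits need attention.

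*Large bandwidths.* Replace the sum in (2.2) by its expectation. For $h\le1$ the resulting fit exceeds $m_0(x)$ by $ad\mu_2h^2$. For $1\le h\le\infty$ the excess is continuous in $(x,1/h)$. At $x=0$ it is, by symmetry, a weighted mean of $a|y|^2$, and so it is positive. By compactness it is at least $c$ for $x$ near the origin.

By Bernstein's inequality and a grid, the actual fit differs from this one by $O[\{n\min(h,1)^d\}^{-1/2}\log n]$, uniformly over $h\ge h_+$ and with overwhelming probability. Since $t_1<t_*$, the error is at least $ch_+^2\ge h_*^2$ for all $h\ge h_+$ and large $n$.

*A design event.* Let $h_0=(k_0/n)^{1/d}$ for a large constant $k_0$, and write $W_i(h)$ for the weights at $x$. Let $\mathcal D$ be the event that the following hold.

(a) For $h_0\le h\le1$, at most $Cnh^d$ points lie within $h$ of $x$, and $W_i(h)\ge0$. Also $W_i(h)+|hW_i'(h)|\le C/(nh^d)$ wherever the derivative exists. Here $C$ does not depend on $k_0$.

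(b) For each $h\le h_0$ at which (2.2) has a unique solution, $\sum_i|W_i(h)|\le C_0$.

We can choose $k_0$ and then $C_0$ so that $P(\mathcal D)\ge1/2$. For (a), apply Chebyshev's inequality to $S_h(x)$ and to the normalized counts on a fine geometric grid starting at $h_0$. The variances sum to $O(1/k_0)$. The count bound makes $S_h(x)$ Lipschitz in $\log h$ between grid points. So, with probability $1-O(1/k_0)$, $S_h(x)$ stays close to its diagonal mean for all $h\in[h_0,1]$, and (a) follows from (2.3).

For (b), the Cauchy–Binet formula expresses a weighted least squares plane as a convex combination of the planes interpolating $d+1$ observations. Thus $(W_i(h))$ is a convex combination of vectors of barycentric coordinates of $x$, in simplices formed by points within $h_0$ of $x$. The number of such points has bounded mean. Given their number, they are independent and uniform in the ball. Barycentric coordinates are invariant under scaling and almost surely finite, so their maximum is bounded in probability. This gives (b).

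*Small bandwidths.* Condition on a design in $\mathcal D$. Let $\mathcal I$ index the at most $Ck_0$ points within $h_0$ of $x$. The event
$$\mathcal E_0=\{1\le\varepsilon_i\le1+1/(2C_0)\text{ for all }i\in\mathcal I\}$$
has conditional probability at least $c$. On it, every fit with $h\le h_0$ has error at least $1/2-aC_0h_0^2\ge1/4$.

For $h_0\le h\le1$, the error on $\mathcal E_0$ is at least
$$Z(h)=a\sum_iW_i(h)|X_i-x|^2+\sum_{i\in\mathcal I}W_i(h)+\sum_{i\notin\mathcal I}W_i(h)\varepsilon_i.$$
The first term is nonnegative. The process $Z$ is conditionally independent of $\mathcal E_0$ and is nondecreasing in each $\varepsilon_i$.

Cover $[h_0,h_-]$ by the $O(\zeta\log n)$ blocks $[h_j,2h_j]$, where $h_j=2^jh_0\le h_-$. Put $z_j=(nh_j^d)^{-1/2}\ge n^{-\zeta/2}$. Let $\mathcal F_j$ be the event that $Z\ge z_j$ on the $j$th block. Bounding a supremum by an endpoint value plus the integral of the absolute derivative, we obtain from (a)
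$$E\Big\{\sup_{h_j\le h\le2h_j}\Big|\sum_{i\notin\mathcal I}W_i(h)\varepsilon_i\Big|\ \Big|\ X_1,\ldots,X_n\Big\}\le C_1z_j.$$
With conditional probability at least $1/2$, the supremum is at most $2C_1z_j$.

On that event, add $(2C_1+1)z_j$ to each $\varepsilon_i$ with $i\notin\mathcal I$ and $|X_i-x|\le2h_j$. This amount is at most one if $k_0$ is large. Since the weights are nonnegative and sum to one, the shifted errors lie in $\mathcal F_j$. The shift has bounded Euclidean norm. The normal likelihood ratio and the Cauchy–Schwarz inequality therefore give $P(\mathcal F_j\mid X_1,\ldots,X_n)\ge c$, with $c$ independent of $j$, $n$ and $\zeta$.

*Combining the ranges.* Let $\mathcal F$ be the event that $Z(h)\ge c\eta h_*^2$ for all $h\in[h_-,h_+]$, with $c$ small. On $\mathcal D$, replacing the errors indexed by $\mathcal I$ by one changes $\xi_h(0)$ by $O(n^{-\zeta/2}\log n)=o(\eta)$, with overwhelming probability. The event $\mathcal E$ is independent of the design. So (6.6) and (6.7) give
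$$P(\mathcal F\cap\mathcal D)\ge c\eta e^{-\theta T}.$$

Given a design in $\mathcal D$, the events $\mathcal F$ and $\mathcal F_j$ are increasing in the independent variables $\varepsilon_i$, $i\notin\mathcal I$. By the inequality of Harris (1960), the probability of their intersection is at least the product of their probabilities. They are conditionally independent of $\mathcal E_0$. Hence
$$P\Big(\mathcal D\cap\mathcal E_0\cap\mathcal F\cap\bigcap_j\mathcal F_j\Big)\ge c\,n^{-C\zeta}\eta\,e^{-\theta T}.$$
Outside a negligible part of this event, every fit with $0<h\le\infty$ has error at least $c\eta h_*^2$ at $x$.

Since $e^T\le nh_*^d=h_*^{-4}$, the expected smallest square error at $x$ is at least $c\eta^3n^{-C\zeta}h_*^{4(1+\theta)}$. Integrate over $x$, and let $\gamma$ and then $\zeta$ tend to zero. $\Box$
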